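\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\MDA}{\operatorname{MDA}}
\newcommand{\one}{\mathbf 1}
\newcommand{\toP}{\stackrel{P}{\to}}

\begin{document}

\title[Slope of the ME Plot]{When does the Slope of the Mean Excess Plot Converge?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ghosh and Resnick showed, under side conditions, that a mean excess plot which converges to a straight line comes from a distribution in a maximal domain of attraction. We show that straightness need not be assumed. Fit a line to the top $k$ points of the plot by least squares, giving weight $i^{p-1}$ to the point computed from $i$ excesses. For $p\ge2$, an arbitrary distribution and any one nondecreasing intermediate sequence $k$, the fitted slope converges in probability to $\xi/(1-\xi)$, $\xi<1$, if and only if the distribution is in the domain of attraction with index $\xi$. The range $p\ge 2$ is sharp. For $p<2$, which includes ordinary least squares, the equivalence is true for $\xi<0$ and false for each $0\le\xi<p/2$. It is restored by a finite moment of order greater than $2/p$, but not by one of order $2/p$.
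\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The generalized Pareto distribution (GPD) with shape $\xi$ and scale $\beta>0$ has tail $(1+\xi x/\beta)^{-1/\xi}$, read as $e^{-x/\beta}$ when $\xi=0$. If $\xi<1$, its mean excess (ME) function $M(u)=E[X-u\mid X>u]$ is a straight line of slope
\begin{equation}\label{eq:gamma}
\gamma=\frac{\xi}{1-\xi}\in(-1,\infty).
\end{equation}
This is the basis of the diagnostic of Davison and Smith \cite{DS}. For an iid sample from $F$ with order statistics $X_{(1)}\ge\dots\ge X_{(n)}$, put
\begin{equation}\label{eq:points}
x_i=X_{(i+1)},\qquad A_i=\frac1i\sum_{j=1}^iX_{(j)},\qquad M_i=A_i-x_i .
\end{equation}
The \emph{ME plot} consists of the points $(x_i,M_i)$. In the absence of ties $M_i$ is the empirical ME function at $x_i$. When there are ties we keep \eqref{eq:points}, which is also the statistic in the theorems of \cite{GR11}.

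Write $\MDA(\xi)$ for the maximal domain of attraction with index $\xi$. Ghosh and Resnick \cite{GR10} proved that if $F\in\MDA(\xi)$ and $\xi<1$, then the top $k$ points of the plot, suitably rescaled, converge to a line. In \cite{GR11} they proved three converses, one for each sign of $\xi$. Each of them starts from the assumption that the plot is close to a specified line.

A line, however, can be fitted to any cloud of points, straight or not. Fix $p>0$. Let $E_\pi$, $\Var_\pi$ and $\Cov_\pi$ refer to the probability weights $\pi_i\propto i^{p-1}$ on $\{1,\dots,k\}$. The weighted least squares slope of the plot is
\begin{equation}\label{eq:slope}
\hat\gamma_n=\frac{\Cov_\pi(x,M)}{\Var_\pi(x)}=\frac{\Cov_\pi(x,A)}{\Var_\pi(x)}-1 .
\end{equation}
We set $\hat\gamma_n=-1$ if $\Var_\pi(x)=0$. Since $x$ and $A$ are nonincreasing, $\hat\gamma_n\ge-1$ always. The choice $p=1$ is ordinary least squares, and $p=2$ weights each point by the number of excesses averaged in it. Our question is this: if all we know is that the single number $\hat\gamma_n$ converges, along one sequence $k$, must $F$ be in a domain of attraction?

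The answer depends on the weights. For $p\ge2$ it is yes, for every $F$:
\[
\hat\gamma_n\toP\frac{\xi}{1-\xi}\quad\Longleftrightarrow\quad F\in\MDA(\xi)\qquad(\xi<1).
\]
This is Theorem \ref{thm:main}, our main result. It treats the Fr\'echet, Weibull and Gumbel cases with one location and scale invariant statistic. It assumes nothing about moments or the shape of the plot, and it involves no endpoint or normalizing function. Combined with \cite{GR10}, it shows that a plot whose fitted slope converges is automatically straight in the limit. It contains the three theorems of \cite{GR11} (Section \ref{subsec:line}).

For $p<2$ the answer is yes when the limiting slope is negative, but every $\xi\in[0,p/2)$ can be imitated by a continuous distribution that lies in no domain of attraction (Theorem \ref{thm:light}). A moment of order greater than $2/p$ excludes such distributions (Theorem \ref{thm:moment}), and a moment of order $2/p$ does not. We do not classify limits with $\xi\ge p/2$ when $p<2$.

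\subsection{Background}
In our notation the results of \cite{GR11} say that $F\in\MDA(\xi)$ if one of the following holds for \emph{every} sequence $k$ increasing to infinity with $k/n\to0$.
\begin{itemize}
\item (Fr\'echet) $M_k/x_k\toP\gamma>0$, and $E[X_1^{1+\epsilon}]<\infty$ for some $\epsilon>0$.
\item (Weibull) $M_k/(x_k-\kappa)\toP\gamma\in(-1,0)$ for some constant $\kappa$.
\item (Gumbel, $\gamma=0$) $M_k/\ell(n/k)\toP1$ for some slowly varying $\ell$, and $E[X_1^+]<\infty$.
\end{itemize}
These descend from Mason's \cite{Mason} necessary and sufficient conditions for $M_k$ to converge to a positive constant. Lo \cite{Lo} studies the characterization of domains of attraction by the joint limits of several statistics. Weak limits and confidence bands for the ME plot are in Das and Ghosh \cite{DG13,DG16}.

Weighted regression on the ME plot is used for threshold selection; see \cite{Lang} and the review \cite{BD}. For the QQ plot, the least squares slope is consistent under regular variation \cite{KR,DR}, and \cite{BVT} treats the slope of a generalized quantile plot. The slope is not a continuous functional of a plot regarded as a closed set \cite{DR}, and for this reason \cite{GR10} left the consistency of the ME slope as a problem. We know of no earlier converse for the fitted slope.

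\subsection{Miscellany}
From now on $k=k_n$ is one fixed nondecreasing sequence of positive integers with $k_n\to\infty$ and $k_n/n\to0$. The numbers $\gamma>-1$ and $\xi<1$ are always related by \eqref{eq:gamma}, so $1+\gamma=1/(1-\xi)$. The letters $c,C$ denote positive constants that may change from line to line, and ``whp'' means with probability tending to one.

For small $u>0$ let $n(u)=\max\{n:k_n/n\ge u\}$ and $k(u)=k_{n(u)}$. For $n=n(u)$ we have $u\le k_n/n\le k_{n+1}/n<u(n+1)/n$. Hence, as $u\downarrow0$,
\begin{equation}\label{eq:nu}
n(u)\to\infty,\qquad u\le \frac{k(u)}{n(u)}\sim u,\qquad \frac{2k_n}{n}\le 3u\ \text{ for all }n\ge n(u).
\end{equation}

Let $q(s)=F^\leftarrow(1-s)$, $0<s<1$. We take $X_{(i)}=q(U_i)$, where $U_1<\dots<U_n$ are the order statistics of a uniform sample. These are distributed as $\Gamma_i/\Gamma_{n+1}$, with $\Gamma_i$ the partial sums of iid standard exponentials. So by the strong law, for each $\epsilon>0$,
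\begin{equation}\label{eq:unif}
\max_{i\le n}\Big|\log\frac{nU_i}i\Big|=O_P(1),\qquad
\lim_{r\to\infty}\limsup_{n\to\infty}P\Big[\max_{r\le i\le n}\Big|\log\frac{nU_i}i\Big|>\epsilon\Big]=0 .
\end{equation}

Put $h_\xi(s)=(s^{-\xi}-1)/\xi$ and $h_0(s)=-\log s$, so that $h_\xi(ts)-h_\xi(t)=t^{-\xi}h_\xi(s)$. By \cite[Theorem 1.1.6]{dHF}, $F\in\MDA(\xi)$ if and only if there is $a(u)>0$ with
\begin{equation}\label{eq:mda}
\frac{q(us)-q(u)}{a(u)}\to h_\xi(s)\qquad(u\downarrow0,\ s>0).
\end{equation}
In that case, for each $\eta>\max(\xi,0)$, the left side is at most $Cs^{-\eta}$ for $0<s\le1$ and small $u$ \cite[Theorem B.2.18]{dHF}.

Let $\rho=\min(1,p/2)$, $\mu(ds)=ps^{p-1}ds$ on $(0,1]$, and $Hf(s)=s^{-1}\int_0^sf$. Define
\[
\|f\|=\int_0^1|f(s)|\,ds\quad\text{if }p\ge2,\qquad \|f\|=\Big(\int_0^1f^2d\mu\Big)^{1/2}\quad\text{if }p<2 .
\]
Then $\|s^{-\eta}\|<\infty$ for $\eta<\rho$, and for $0<t\le1$,
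\begin{gather}
\|f(t\,\cdot)\|=t^{-\rho}\|f\one_{(0,t]}\|,\qquad |Hf(t)|\le Ct^{-\rho}\|f\|,\label{eq:scale}\\
\int|f|\,H|g|\,d\mu\le C\|f\|\,\|g\|.\label{eq:bilinear}
\end{gather}
The inequality in \eqref{eq:scale} follows from the identity beside it and $\int_0^1|f|\le C\|f\|$. For $p\ge2$, \eqref{eq:bilinear} holds because $s^{p-1}H|g|(s)\le\|g\|$. For $p<2$ it follows from Cauchy--Schwarz and Hardy's inequality $\|Hg\|\le\int_0^1\|g(t\,\cdot)\|dt\le\|g\|/(1-\rho)$. Note that $H1=1$, and that $f\le Hf$ for nonincreasing $f$.

\section{What if the fitted slope converges?}\label{sec:main}

The hypothesis under study is
\begin{equation}\label{eq:S}
\hat\gamma_n\toP\gamma>-1 .
\end{equation}
It implies that $\Var_\pi(x)>0$ whp, so $q$ is not constant on any interval $(0,u)$. Three lemmas serve all the cases. The first replaces sample moments by integrals. Given $c_n>0$ and $d_n$, put
\[
\hat f_n(s)=\frac{X_{(\lceil ks\rceil)}-d_n}{c_n},\qquad \hat x_n(s)=\frac{x_{\lceil ks\rceil}-d_n}{c_n},\qquad 0<s\le1 .
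\]

\begin{lemma}\label{lem:lln}
Let $n\to\infty$ along any sequence. Let $f_n\ge0$ be nonincreasing functions on $(0,\infty)$ with $\|f_n\|=O(1)$ and $\|f_n\one_{(0,1/k]}\|\to0$.
\begin{enumerate}[(a)]
\item For any realization such that $\hat x_n\ge0$ and $\|\hat f_n-f_n\|+\|\hat x_n-f_n\|\to0$,
\begin{equation}\label{eq:lln}
\frac{\Var_\pi(x)}{c_n^2}-\Var_\mu(f_n)\to0,\qquad \frac{\Cov_\pi(x,A)}{c_n^2}-\Cov_\mu(f_n,Hf_n)\to0 .
\end{equation}
\item Suppose $f_n,c_n,d_n$ and $u_n\sim k/n$ are nonrandom, and whp $X_{(i)}=d_n+c_nf_n(U_i/u_n)$ for all $i\le k+1$. Then \eqref{eq:lln} holds in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may take $c_n=1$ and $d_n=0$. By \eqref{eq:bilinear}, the $\mu$-integrals of
\[
\hat x_n,\quad \hat x_n^2,\quad H\hat f_n,\quad \hat x_nH\hat f_n
\]
are bounded and differ by $o(1)$ from those of $f_n$, $f_n^2$, $Hf_n$, $f_nHf_n$. For fixed $r$ their parts over $(0,r/k]$ tend to zero, because \eqref{eq:scale} and monotonicity give $\|f_n\one_{(0,r/k]}\|\le r^\rho\|f_n\one_{(0,1/k]}\|$.

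On $J_i=((i-1)/k,i/k]$ we have $\hat x_n=x_i$ and $(1-1/i)H\hat f_n\le A_i\le H\hat f_n$. The ratio $\pi_i/\mu(J_i)$ is bounded away from $0$ and $\infty$, and it tends to $1$ as $i\to\infty$, uniformly in $k\ge i$. Splitting the sums at $i=r$ and letting $n\to\infty$ and then $r\to\infty$, we see that the $\pi$-means of $x$, $x^2$, $A$, $xA$ differ from the four integrals by $o(1)$.

(b) Fix $\lambda>1$ and $\epsilon>0$. By \eqref{eq:unif} there is $r$ such that, for large $n$ and with probability at least $1-\epsilon$, we have $U_1/u_n\ge1/(rk)$ and
\[
s/\lambda\le U_{\lceil ks\rceil}/u_n\le U_{\lceil ks\rceil+1}/u_n\le\lambda s\qquad(r/k<s\le1).
\]
On this event and the one in the hypothesis, $|\hat f_n-f_n|$ and $|\hat x_n-f_n|$ are at most
\[
\big[f_n(s/\lambda)-f_n(\lambda s)\big]+f_n(s/r^2)\one_{(0,r/k]}(s).
\]
The last term has norm at most $r^{2\rho}\|f_n\one_{(0,1/k]}\|\to0$. The bracket has norm at most $(\lambda-\lambda^{-1})\|f_n\|$ if $p\ge2$. If $p<2$ its norm is at most $(\lambda^p-\lambda^{-p})^{1/2}\|f_n\|$, since $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$. As $\lambda$ and $\epsilon$ are arbitrary, $\|\hat f_n-f_n\|+\|\hat x_n-f_n\|\toP0$. Now apply (a) along almost surely convergent subsequences.
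\end{proof}

The second lemma is where straightness comes from. If adding a point to a regression leaves the slope unchanged, then the new point lies on the fitted line, unless its abscissa is the mean of the old ones. Identity \eqref{eq:update} below is the continuous form of the familiar updating formula for a covariance that expresses this.

\begin{lemma}\label{lem:rigid}
Assume \eqref{eq:S}. Let $u_m\to0$ and $c_m>0$. Suppose the functions $g_m(s)=(q(u_ms)-d_m)/c_m$ are nonnegative on $(0,1]$ and converge pointwise on $(0,\infty)$ to a finite nonconstant $g$, and that
\begin{equation}\label{eq:top}
\|g_m\|=O(1),\qquad \|g_m\one_{(0,1/k(tu_m)]}\|\to0\quad\text{for every }t>0 .
\end{equation}
Then there are $\alpha\in\mathbb R$ and $\beta>0$ with $g(s)=\alpha+\beta h_\xi(s)$ for all large $s$. If also $\int_0^1g_m\to\int_0^1g$, this holds for all $s>0$.
\end{lemma}

\begin{proof}
Fix $t>0$. Apply Lemma \ref{lem:lln}(b) along $n=n(tu_m)$, with $tu_m$ in the role of $u_n$, to the function equal to $g_m(ts)-g_m(2t)$ for $s\le2$ and to $0$ for $s>2$. The hypotheses follow from \eqref{eq:nu}, \eqref{eq:scale}, \eqref{eq:top} and the fact that $U_{k+1}\le2tu_m$ whp. Put $R_m=Hg_m-(1+\gamma)g_m$. Since
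\[
\Cov_\pi(x,A)-(1+\gamma)\Var_\pi(x)=(\hat\gamma_n-\gamma)\Var_\pi(x)=o_P(c_m^2),
\]
we get
\[
\Phi_m(t):=\Cov_\mu\big(g_m(t\,\cdot),R_m(t\,\cdot)\big)\to0\qquad\text{for every }t>0 .
\]

Write $Kf(t)=\int f(ts)\mu(ds)$. This is locally absolutely continuous, with $(Kf)'=p(f-Kf)/t$ a.e. Differentiating $t^p\Phi_m=t^p\{K(g_mR_m)-Kg_m\,KR_m\}$ gives, for $0<t_1<t_2$ and large $m$,
\begin{equation}\label{eq:update}
t_2^p\Phi_m(t_2)-t_1^p\Phi_m(t_1)=\int_{t_1}^{t_2}(Kg_m-g_m)(KR_m-R_m)\,pt^{p-1}dt .
\end{equation}
Pass to a subsequence on which $\int_0^1g_m\to\int_0^1g+B$, where $B\ge0$ by Fatou's lemma. Then
\[
Hg_m(s)\to G(s):=Hg(s)+B/s,\qquad R_m\to R:=G-(1+\gamma)g .
\]
On $(0,1]$ we have $0\le g_m\le Hg_m\le Cs^{-\rho}$, which is $\mu$-integrable because $\rho<p$. On compact subsets of $(0,\infty)$ these functions are uniformly bounded. So dominated convergence applies in \eqref{eq:update}, and
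\[
(Kg-g)(KR-R)=0\quad\text{a.e.\ on }(0,\infty).
\]

Let $s_0\in[0,\infty)$ be the largest number such that $g$ is constant on $(0,s_0)$. On $(s_0,\infty)$ we have $Kg>g$, so $KR=R$ a.e.\ there. Thus $(KR)'=0$ a.e., $KR$ equals a constant $R_0$ on $(s_0,\infty)$, and $R=R_0$ a.e.\ there. As $g$ is monotone and $G$ is continuous,
\begin{equation}\label{eq:gG}
g=(1-\xi)(G-R_0)\quad\text{everywhere on }(s_0,\infty).
\end{equation}
Since $(sG)'=g$, this gives $sG'=-\xi G-(1-\xi)R_0$, whose solutions are affine functions of $h_\xi$. Hence on $(s_0,\infty)$
\begin{equation}\label{eq:solution}
g=\alpha+\beta h_\xi,\qquad G-g=-sG'=\frac{\beta s^{-\xi}}{1-\xi}.
\end{equation}
There $G\ge Hg>g$, so $\beta>0$.

Finally suppose $B=0$ and $s_0>0$. Let $g_0$ be the value of $g$ on $(0,s_0)$. Then $G(s_0)=g_0$ and $R_0=KR(s_0)=-\gamma g_0$. So \eqref{eq:gG} gives $g(s_0+)=g_0=G(s_0)$, contradicting \eqref{eq:solution}. Therefore $B=0$ forces $s_0=0$.
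\end{proof}

The third lemma supplies the compactness needed to form limits $g$.

\begin{lemma}\label{lem:compact}
Assume \eqref{eq:S}. Let $0<\eta<\rho$ and suppose that
\[
\sigma(u):=\sup_{0<s\le1}s^\eta\big(q(us)-q(u)\big)<\infty .
\]
Then $q(u)-q(Tu)=O(\sigma(u))$ as $u\downarrow0$, for every $T>1$.
\end{lemma}

\begin{proof}
Note that $\sigma(u)>0$. Fix $\epsilon\in(0,1/4)$ with $3\epsilon<1+\gamma$ and $(1-2\epsilon)^p>1/2$. Put $\lambda=1+\epsilon$ and $\Delta=q(u)-q(\lambda u)$. Suppose that $\Delta/\sigma(u)\to\infty$ along some sequence $u\downarrow0$. Take $n=n((1+2\epsilon)u)$ and split $X_{(j)}-q(u)=Y_j-Z_j$ into positive and negative parts. The running averages split accordingly: $A_i-q(u)=A_i^Y-A_i^Z$.

By \eqref{eq:unif}, whp $Z_j=0$ for $j\le(1-2\epsilon)k+1$ and $Z_j\ge\Delta$ for $j\ge(1-\epsilon/2)k$. Put $z_i=Z_{i+1}$. As $Z_j$ is nondecreasing, $0\le A_i^Z\le2\epsilon z_i$ for $i\le k$. Moreover $z$ is a $1$-Lipschitz function of $x$ and vanishes on a set of $\pi$-mass at least $1/2$. Hence whp
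\[
\Var_\pi(x)\ge\Var_\pi(z)\ge\tfrac12E_\pi z^2\ge c\Delta^2,\qquad E_\pi(A^Z)^2\le8\epsilon^2\Var_\pi(x).
\]
Next, $Y_j\le\sigma(u)(U_j/u)^{-\eta}\le O_P(1)\sigma(u)(k/j)^\eta$ uniformly in $j\le k$. Since $\eta<1$ and $2\eta<p$, this gives $E_\pi(A^Y)^2=O_P(\sigma(u)^2)$. By Cauchy--Schwarz, whp
\[
1+\hat\gamma_n\le\Big(\frac{\Var_\pi(A)}{\Var_\pi(x)}\Big)^{1/2}\le3\epsilon+O_P\big(\sigma(u)/\Delta\big),
\]
which contradicts \eqref{eq:S}. So $\Delta=O(\sigma(u))$. It follows that $\sigma(\lambda u)\le\sigma(u)+\Delta=O(\sigma(u))$, and finitely many iterations finish the proof.
\end{proof}

\subsection{Finite moment case}\label{subsec:moment}
We first allow every $p>0$ and impose a moment condition. Having $E[(X_1^+)^r]<\infty$ for some $r>1/\rho$ is equivalent to
\begin{equation}\label{eq:M}
q(s)=O(s^{-\eta_0})\quad\text{as }s\downarrow0,\qquad\text{for some }\eta_0\in(0,\rho).
\end{equation}

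\begin{theorem}\label{thm:moment}
For any $p>0$ and $\xi<1$ the following are equivalent.
\begin{enumerate}[(i)]
\item $\hat\gamma_n\toP\xi/(1-\xi)$, and $E[(X_1^+)^r]<\infty$ for some $r>\max(1,2/p)$.
\item $F\in\MDA(\xi)$ and $\xi<p/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (ii) and take $\eta\in(\max(\xi,0),\rho)$. The bound following \eqref{eq:mda} gives \eqref{eq:M}. With $u=k/n$, let $f_n(s)=(q(us)-q(2u))/a(u)$ for $s\le2$ and $f_n(s)=0$ for $s>2$. On $(0,1]$ we have $0\le f_n\le Cs^{-\eta}$ and $f_n\to h_\xi-h_\xi(2)$. Since $Hh_\xi=(1+h_\xi)/(1-\xi)$, Lemma \ref{lem:lln}(b) and dominated convergence give
\[
1+\hat\gamma_n\toP\frac{\Cov_\mu(h_\xi,Hh_\xi)}{\Var_\mu(h_\xi)}=\frac1{1-\xi}.
\]

Now assume (i). We identify the limit first along special levels, in the manner of P\'olya peaks \cite[\S2.5]{BGT}, and then show that all levels are special. Put $a_j=q(e^{-j-1})-q(e^{-j})$ and fix $\eta\in(\eta_0,\rho)$. Call $j$ a \emph{peak} if $a_j>0$ and $a_{j+l}\le e^{\eta l}a_j$ for all $l\ge0$. Infinitely many $a_j$ are positive and $a_je^{-\eta j}\to0$, so there are infinitely many peaks. At a peak $\sigma(e^{-j})\le Ca_j$. Hence, along the peaks, the functions
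\[
g_j(s)=\frac{q(e^{-j}s)-q(e^{-j})}{a_j}
\]
satisfy $0\le g_j\le Cs^{-\eta}$ on $(0,1]$, and by Lemma \ref{lem:compact} they are bounded on each $[1,T]$. By Helly's theorem every sequence of peaks tending to infinity has a subsequence on which $g_j$ converges pointwise. The limit $g$ has $g(1)=0$ and $g(1/e)=1$. The domination gives \eqref{eq:top} and $\int_0^1g_j\to\int_0^1g$. So Lemma \ref{lem:rigid} identifies $g$, and as $j\to\infty$ through the peaks,
\begin{equation}\label{eq:peaklimit}
g_j(s)\to h_\xi(s)/h_\xi(1/e),\qquad s>0 .
\end{equation}

In particular $a_{j+1}/a_j\to e^\xi$ and $a_{j-1}/a_j\to e^{-\xi}$ along the peaks. The first limit gives $\xi\le\eta$. Since $\eta\in(\eta_0,\rho)$ was arbitrary, $\xi\le\eta_0<\eta$. The second limit then gives $a_j\le e^\eta a_{j-1}$ for every sufficiently large peak $j$, so that $j-1$ is a peak too. There are arbitrarily large peaks, so by downward induction all large integers are peaks.

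Thus \eqref{eq:peaklimit} holds as $j\to\infty$ through the integers, and locally uniformly by monotonicity. Writing $u=te^{-j}$ with $1/e<t\le1$, we obtain \eqref{eq:mda} with $a(u)=a_jt^{-\xi}/h_\xi(1/e)$.
\end{proof}

\subsection{The case $p\ge2$}\label{subsec:heavy}
Here the moment condition is a consequence of the convergence of the slope.

\begin{theorem}\label{thm:main}
Let $p\ge2$ and $\xi<1$, and let $F$ be any distribution. Then $\hat\gamma_n\toP\xi/(1-\xi)$ if and only if $F\in\MDA(\xi)$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:moment} it suffices to show that \eqref{eq:S} implies \eqref{eq:M}. Replacing $q$ by $1+(q-q(1/2))^+$ leaves $\hat\gamma_n$ unchanged whp, so we assume $q\ge1$.

\emph{Step 1: two deterministic inequalities.} Put $\Theta=\max_{i\le k}ix_i$ and $w_i=1/i$. We claim that whenever $\Var_\pi(x)>0$,
\begin{equation}\label{eq:det}
\frac{\Cov_\pi(x,w)}{\Var_\pi(x)}\ge\frac c\Theta,\qquad \sum_{i=1}^kx_i\le C(2+\hat\gamma_n)\Theta ,
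\end{equation}
with constants depending only on $p$.

Let $\Pi_i=\pi_1+\dots+\pi_i$. For a sequence $z$ let $z_{\le i}$ and $z_{>i}$ be its conditional $\pi$-means on $\{1,\dots,i\}$ and $\{i+1,\dots,k\}$. Writing $x$ as $x_k+\sum_{i<k}(x_i-x_{i+1})\one_{\{1,\dots,i\}}$, we get
\[
\Cov_\pi(x,z)=\sum_{i<k}\omega_i\,i\,(z_{\le i}-z_{>i}),\qquad \omega_i=\frac{(x_i-x_{i+1})\Pi_i(1-\Pi_i)}i\ge0 .
\]
Put $\Omega=\sum_{i<k}\omega_i>0$. The number $iw_{\le i}$ does not depend on $k$, is at least $1$, and tends to $p/(p-1)>1$. Therefore
\[
iw_{\le i}\le C,\qquad i\Big(w_{\le i}-\frac1{i+1}\Big)\ge c\qquad(i\ge1).
\]
Since $0\le x\le\Theta w$, it follows that $\Var_\pi(x)\le C\Theta\Omega$ and $\Cov_\pi(x,w)\ge c\Omega$. This proves the first inequality.

For the second let $S_i=iA_i$. If $l\le i$, then
\[
S_l=S_{i+1}-(x_l+\dots+x_i)\ge S_{i+1}-\Theta\big(1+\log(i/l)\big).
\]
Dividing by $l$ and averaging gives $A_{\le i}\ge S_{i+1}w_{\le i}-C\Theta/i$, while $A_{>i}\le S_{i+1}/(i+1)$. So $\Cov_\pi(x,A)\ge\sum_{i<k}\omega_i(cS_{i+1}-C\Theta)$. As $\Cov_\pi(x,A)\le C(1+\hat\gamma_n)\Theta\Omega$, we obtain
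\begin{equation}\label{eq:average}
\sum_{i<k}\omega_iS_{i+1}\le C(2+\hat\gamma_n)\Theta\Omega .
\end{equation}
Put $\delta_i=i(x_i-x_{i+1})$ and
\[
D_i=\delta_1+\dots+\delta_i=x_1+\dots+x_i-ix_{i+1}\le S_{i+1}.
\]
Let $m=\lfloor k/2\rfloor$ and let $j\ge1$ be the least index with $D_j\ge D_m/2$. Then $\sum_{i<j}\delta_i\le\sum_{i=j}^m\delta_i$. For $i\le m$, $\omega_i$ is within constant factors of $k^{-p}i^{p-2}\delta_i$, and $i^{p-2}$ is nondecreasing because $p\ge2$. Hence $\sum_{i<j}\omega_i\le C\sum_{i=j}^m\omega_i$, and so $\sum_{i\ge j}\omega_i\ge c\Omega$. The left side of \eqref{eq:average} is therefore at least $c\Omega D_m$. Finally $x_1+\dots+x_k\le D_m+kx_{m+1}\le D_m+2\Theta$, and \eqref{eq:det} is proved.

\emph{Step 2: resampling the maximum.} Given $U_2,\dots,U_n$, the variable $U_1$ is uniform on $(0,U_2)$. Let $U_1'$ be a conditionally independent copy, and let $\hat\gamma_n'$ be the slope computed with $q(U_1')$ in place of $X_{(1)}$. Then $\hat\gamma_n'\toP\gamma$ as well. The replacement leaves $x$ unchanged and adds $(q(U_1')-q(U_1))w$ to $A$. So by \eqref{eq:det}, whp
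\begin{equation}\label{eq:resample}
|q(U_1')-q(U_1)|\le C\Theta|\hat\gamma_n'-\hat\gamma_n|=\Theta\,o_P(1).
\end{equation}
Let $\theta_n=\sup\{sq(s):1/n\le s\le2k/n\}$ and fix $L>1$. The event
\[
\{U_1'\le1/n,\ U_1\ge L/n,\ U_{k+1}\le2k/n\}
\]
has probability at least $P[L/n\le U_1<U_2\le2L/n]/(2L)-o(1)$, which stays bounded away from zero. On it the left side of \eqref{eq:resample} is at least $q(1/n)-q(L/n)$, and $\Theta\le\theta_n\max_i(i/U_i)=O_P(1)\,n\theta_n$. Thus the nonrandom quantity $q(1/n)-q(L/n)$ is $o(n\theta_n)$. Also $q(L/n)\le n\theta_n/L$ for large $n$, and $L$ is arbitrary. We conclude that
\begin{equation}\label{eq:phi}
\phi_n:=q(1/n)/n=o(\theta_n).
\end{equation}

Since $sq(s)\le2\phi_{\lceil1/s\rceil}$, we have $\theta_n\le2\max_{2\le l\le n}\phi_l$. By \eqref{eq:phi}, $\phi_n$ equals its running maximum only finitely often, so it is bounded. Hence
\[
\theta(u):=\sup_{0<s\le u}sq(s)
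\]
is finite. It is positive and nondecreasing, and $\theta(Tu)\le T\theta(u)$ for $T\ge1$. By \eqref{eq:nu}, $\theta_n\le3\theta(u)$ for all $n\ge n(u)$. So \eqref{eq:phi} gives
\begin{equation}\label{eq:theta}
\theta(1/n(u))\le2\sup_{n\ge n(u)}\phi_n=o(\theta(u))\qquad(u\downarrow0).
\end{equation}

\emph{Step 3: the mean is finite.} Take $n=n(u)$. Then $\Theta=O_P(n\theta(u))$ by \eqref{eq:unif}, so $\sum_{i\le k}x_i=O_P(n\theta(u))$ by \eqref{eq:det}. By \eqref{eq:unif} there is $L>1$ such that, with probability at least $1/2$, $U_{i+1}\le Li/n$ for all $i\le k$. On that event
\[
\sum_{i\le k}x_i\ge\sum_{i\le k}q(Li/n)\ge\frac nL\int_{L/n}^uq(s)\,ds .
\]
Since also $\int_{1/n}^{L/n}q\le\theta(u)\log L$, we get $\int_{1/n(u)}^uq\le C\theta(u)$ for small $u$. By \eqref{eq:nu} and \eqref{eq:theta}, for small $u$ the map $u\mapsto1/n(u)$ at least halves both $u$ and $\theta(u)$. Summing over its iterates gives
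\begin{equation}\label{eq:mean}
\int_0^uq(s)\,ds\le C\theta(u)\qquad\text{for small }u .
\end{equation}

\emph{Step 4: $\theta$ decays like a power.} Suppose that $\limsup_{v\downarrow0}\theta(v)/\theta(Tv)>1/2$ for every $T>1$. Choose $v_m$ with $mv_m\to0$ and $\theta(mv_m)\le2\theta(v_m)$, and then $u_m\le v_m$ with $\theta(v_m)\le2u_mq(u_m)$. Thus
\[
\theta(mu_m)\le4u_mq(u_m).
\]
The functions $g_m(s)=q(u_ms)/q(u_m)$ satisfy $g_m(1)=1$ and $0\le g_m(s)\le4/s$ for $s\le m$. Along a subsequence they converge pointwise to a function $g$ with $g(1)=1$ and $0\le g(s)\le4/s$, which is therefore nonconstant.

We check \eqref{eq:top}. By \eqref{eq:mean}, $\|g_m\|=O(1)$. For $t>0$ we have $u_m/k(tu_m)\le1/(t\,n(tu_m))$, so \eqref{eq:mean} and \eqref{eq:theta} give
\[
\|g_m\one_{(0,1/k(tu_m)]}\|\le\frac{C\max(1,1/t)\,\theta(1/n(tu_m))}{u_mq(u_m)}=\frac{o(\theta(tu_m))}{u_mq(u_m)}\to0 .
\]
By Lemma \ref{lem:rigid}, $g(s)-g(2s)=\beta|h_\xi(2)|s^{-\xi}$ for large $s$, with $\beta>0$. Since $\xi<1$, this contradicts $0\le g(s)\le4/s$.

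Hence for some $T>1$ we have $\theta(v)\le\frac23\theta(Tv)$ for all small $v$. It follows that $vq(v)\le\theta(v)=O(v^\epsilon)$ for some $\epsilon\in(0,1)$, which is \eqref{eq:M}.
\end{proof}

\subsection{The case $p<2$}\label{subsec:light}
With more weight on the extreme points, a tail of index $2/p$ can spread the regression over many scales at once. The slope then records an average over these scales, and oscillations of the tail go undetected. This cannot produce a negative slope, but it produces all the others in the range of Theorem \ref{thm:moment}.

\begin{theorem}\label{thm:light}
Let $0<p<2$.
\begin{enumerate}[(a)]
\item If $\xi<0$ and $F$ is any distribution, then $\hat\gamma_n\toP\xi/(1-\xi)$ if and only if $F\in\MDA(\xi)$.
\item If $0\le\xi<p/2$, there is a continuous $F$ with $E|X_1|^{2/p}<\infty$ that lies in no maximal domain of attraction, but for which $\hat\gamma_n\toP\xi/(1-\xi)$. For $\xi>0$, one $F$ works for all sequences $k$.
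\end{enumerate}
\end{theorem}

\begin{proof}
(a) Again we assume $q\ge1$ and \eqref{eq:S}, and prove \eqref{eq:M}. We derive a reverse H\"older inequality and let it improve itself, as in Gehring's lemma \cite{Gehring}.

Put $N=(E_\pi x^2)^{1/2}$. Let $A^*$ be the sequence $A$ computed after lowering $X_{(1)}$ to $X_{(2)}$. Then $A-A^*$ is nonincreasing, so $\Cov_\pi(x,A)\ge\Cov_\pi(x,A^*)$. Also $x_i\le A_i^*\le\frac2i\sum_{l\le i}x_l$. As $\pi_i$ is comparable with $\mu(J_i)$, \eqref{eq:bilinear} applied to $1$ and $s\mapsto x_{\lceil ks\rceil}$ gives $E_\pi A^*\le CN$. Therefore
\[
(1+\hat\gamma_n)N^2\ge\Cov_\pi(x,A)\ge\Cov_\pi(x,A^*)\ge N^2-CN\,E_\pi x .
\]
Since $\gamma<0$, whp $E_\pi x\ge cN$. On the other hand $E_\pi x\le x_{\lceil\epsilon k\rceil}+C\epsilon^{p/2}N$ by Cauchy--Schwarz. Fixing a small $\epsilon>0$, we get $N\le Cx_{\lceil\epsilon k\rceil}$ whp.

Take $n=n(u)$ and fix $\delta>0$. By \eqref{eq:unif}, whp $x_{\lceil\epsilon k\rceil}\le q(\epsilon u/2)$, and $x_{\lceil ks\rceil}\ge q(2us)$ for $\epsilon\delta/4\le s\le1$. With $\psi(s)=s^pq(s)^2$ and $v=\epsilon u/2$, it follows that
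\[
\int_{\delta v}^v\psi(s)\frac{ds}s\le C_1\psi(v)\qquad\text{for all }v<v(\delta),
\]
where $C_1$ does not depend on $\delta$. Choose $\delta$ with $\log(1/(2\delta))>2C_1$. Then for each small $v$ there is $v'\in[\delta v,v/2]$ with $\psi(v')\le\psi(v)/2$. By monotonicity of $q$, $\psi\le\delta^{-p}\psi(v')$ on $[v',v]$. Iteration gives $\psi(s)=O(s^b)$ with $b=\log2/\log(1/\delta)>0$, and \eqref{eq:M} follows.

(b) Here $\rho=p/2$. We use a quantile function of St.\ Petersburg type. Take $L_m\ge1$ and $\alpha_m\in(0,1)$ with $\sup\alpha_m<1$, to be specified. Put $t_0=1$, $t_{m+1}=t_me^{-L_m}$, $\ell_m=1/(m+m_0)$ and
\[
q(s)=\ell_m\big\{(1-\alpha_m)t_m^{-\rho}+\alpha_ms^{-\rho}\big\},\qquad s\in B_m:=[t_{m+1},t_m).
\]
Then $0<q(s)\le\ell_ms^{-\rho}$ for all $s<t_m$. If $m_0$ is large, the ratios
\[
\frac{q(t_{m+1})}{q(t_{m+1}-)}=\frac{\ell_m}{\ell_{m+1}}\big\{\alpha_m+(1-\alpha_m)e^{-\rho L_m}\big\}
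\]
are bounded by a constant less than $1$. So $q$ is strictly decreasing and belongs to a continuous $F$. If \eqref{eq:mda} held with any index, the jump of $q$ at $t_m$ would be $o(q(t_m)-q(2t_m))$, hence $o(q(t_m))$, which is false. So $F$ is in no domain of attraction.

We choose the parameters so that $q\le C\ell_mt_m^{-\rho}$ on $B_m$ and, for some $c_0>0$,
\begin{equation}\label{eq:blocks}
\int_{B_m}q^2d\mu\sim c_0\ell_m^2,\qquad\int_{B_m}q\,Hq\,d\mu\sim(1+\gamma)c_0\ell_m^2 .
\end{equation}
The bound on $q$ gives $E|X_1|^{1/\rho}\le C\sum\ell_m^{1/\rho}<\infty$. We will use
\begin{equation}\label{eq:small}
\int_{e^{-L}}^1\frac{e^{-(1-\rho)L}}s\,\mu(ds)\to0\qquad(L\to\infty),
\end{equation}
which holds by dominated convergence, the integrand being at most $s^{-\rho}$.

If $\xi>0$, take $L_m=L$ and $\alpha_m=\alpha$. Let $q_0$ be $q$ with every $\ell_m$ replaced by $1$, and put
\[
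\chi(L,\alpha)=\int_{B_0}q_0\,Hq_0\,d\mu\Big/\int_{B_0}q_0^2\,d\mu .
\]
This is continuous in $\alpha\in[0,1]$, and $\chi(L,1)=1/(1-\rho)>1+\gamma$. For $\alpha=0$, on $B_0$ we have $q_0=1$ and $1\le Hq_0(s)\le1+Ce^{-(1-\rho)L}/s$. So $\chi(L,0)\to1<1+\gamma$ as $L\to\infty$, by \eqref{eq:small}. Choose $L$ and $\alpha\in(0,1)$ with $\chi(L,\alpha)=1+\gamma$. The functions $t_m^\rho q(t_ms)/\ell_m$ converge to $q_0(s)$ and are at most $s^{-\rho}$, so \eqref{eq:blocks} follows. This $F$ does not depend on $k$.

If $\xi=0$, take $L_m=1+(\log k_{\lceil e^m\rceil})^{1/2}$ and $\alpha_m=e^{-L_m}$. Then $q\sim\ell_mt_m^{-\rho}$ uniformly on $B_m$, $\mu(B_m)\sim t_m^{p}$, and
\[
q(s)\le Hq(s)\le\sup_{B_m}q+C\ell_mt_{m+1}^{1-\rho}/s\qquad(s\in B_m).
\]
By \eqref{eq:small} we get \eqref{eq:blocks} with $c_0=1$ and $\gamma=0$.

It remains to find the limit of the slope. Let $u=k/n\in B_i$ and $1/n\in B_j$. Then $e^j<n$ and $\log k\le(j-i+1)L_j$, so $j-i\to\infty$ in both constructions. Put
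\[
j'=j+\lceil\sqrt{j-i}\,\rceil,\qquad\tau=t_{j'},\qquad q_\tau(s)=q(\max(s,\tau)),\qquad\Lambda=\sum_{m=i}^{j'}\ell_m^2 .
\]
Since $n\tau\to0$, whp $q(U_l)=q_\tau(U_l)$ for all $l$. Also $\ell_i^2=o(\Lambda)$ and $\Lambda\ge(j-i)\ell_j^2$. For $s\ge\tau$ we have $0\le Hq(s)-Hq_\tau(s)\le C\ell_i\tau^{1-\rho}/s$, so
\[
\int_\tau^uq\,(Hq-Hq_\tau)\,d\mu\le C\ell_i^2\tau^{1-\rho}\int_\tau^\infty s^{\rho-2}ds=O(\ell_i^2).
\]
The interval $(0,\tau)$ contributes $\tau^pq(\tau)^2\le\ell_j^2$ to the integrals of both $q_\tau^2$ and $q_\tau Hq_\tau$. Summing \eqref{eq:blocks} therefore gives
\begin{gather*}
\int_0^uq_\tau^2\,d\mu\sim c_0\Lambda,\qquad\int_0^uq_\tau Hq_\tau\,d\mu\sim(1+\gamma)c_0\Lambda,\\
\int_0^{1/n}q_\tau^2\,d\mu\le C(j'-j+1)\ell_j^2=o(\Lambda).
\end{gather*}
So Lemma \ref{lem:lln}(b) applies to $f_n(s)=u^\rho\Lambda^{-1/2}q_\tau(us)\one_{(0,2]}(s)$. On $(0,1]$ we have $f_n\le Hf_n\le C\ell_i\Lambda^{-1/2}s^{-\rho}$, so the $\mu$-means of $f_n$ and $Hf_n$ tend to zero. Thus $\Var_\mu(f_n)\to c_0$ and $\Cov_\mu(f_n,Hf_n)\to(1+\gamma)c_0$, and $\hat\gamma_n\toP\gamma$.
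\end{proof}

\subsection{The case of a straight plot}\label{subsec:line}
We finish by checking that Theorem \ref{thm:main} contains the converses of \cite{GR11}. Consider the condition
\begin{equation}\label{eq:line}
\frac{M_{\lceil ks\rceil}-\gamma(x_{\lceil ks\rceil}-x_k)}{M_k}\toP1\qquad\text{for every }s\in(0,1].
\end{equation}
It says that the plot follows the line of slope $\gamma$ through its leftmost point.

Each of the three hypotheses recalled in Section \ref{sec:intro} implies \eqref{eq:line}, with no use of its moment condition. Indeed, let $i=\lceil ks\rceil$. In the Fr\'echet case (with $\kappa=0$) and the Weibull case,
\[
M_i-\gamma(x_i-\kappa)=o_P(M_i)=o_P(M_k),
\]
because $iM_i\le kM_k$. Subtracting the same relation for $i=k$ gives \eqref{eq:line}. In the Gumbel case use $\ell(n/i)\sim\ell(n/k)$. The passage from \eqref{eq:line} to the hypothesis of Theorem \ref{thm:main} is pathwise.

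\begin{proposition}\label{prop:line}
If $p\ge2$ and \eqref{eq:line} holds with $\gamma>-1$, then $\hat\gamma_n\toP\gamma$.
\end{proposition}

\begin{proof}
By the subsequence criterion we may fix a realization on which \eqref{eq:line} holds for all rational $s$. Take $c_n=M_k$ and $d_n=x_k$. Then $\|\hat f_n\|=1$ and $0\le\hat x_n\le\hat f_n\le1/s$. Every subsequence has a further subsequence on which $\hat f_n$ and $\hat x_n$ converge a.e.\ to the same function $g$. Along it $H\hat f_n(s)\to G(s):=(1-\int_s^1g)/s$, locally uniformly on $(0,1]$.

By \eqref{eq:line} and monotonicity, $g=(1-\xi)(G-1)$ a.e. Together with $(sG)'=g$ and $G(1)=1$, this gives $g=(1-\xi)h_\xi$. This function has integral $1$, so $\|\hat f_n-g\|+\|\hat x_n-g\|\to0$ by the lemmas of Fatou and Scheff\'e. Lemma \ref{lem:lln}(a) with $f_n=g\one_{(0,1]}$ now gives $1+\hat\gamma_n\to1/(1-\xi)$.
\end{proof}

\begin{thebibliography}{99}

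\bibitem{BVT} J. Beirlant, P. Vynckier and J. L. Teugels, Excess functions and estimation of the extreme-value index, \emph{Bernoulli} 2 (1996), 293--318.

\bibitem{BD} L. R. Belzile and A. C. Davison, Choosing the threshold in extreme value analysis, arXiv:2606.28540 (2026).

\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels, \emph{Regular Variation}, Cambridge University Press, 1987.

\bibitem{DG13} B. Das and S. Ghosh, Weak limits for exploratory plots in the analysis of extremes, \emph{Bernoulli} 19 (2013), 308--343.

\bibitem{DG16} B. Das and S. Ghosh, Detecting tail behavior: mean excess plots with confidence bounds, \emph{Extremes} 19 (2016), 325--349.

\bibitem{DR} B. Das and S. I. Resnick, QQ plots, random sets and data from a heavy tailed distribution, \emph{Stochastic Models} 24 (2008), 103--132.

\bibitem{DS} A. C. Davison and R. L. Smith, Models for exceedances over high thresholds, \emph{J. Roy. Statist. Soc. Ser. B} 52 (1990), 393--442.

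\bibitem{Gehring} F. W. Gehring, The $L^p$-integrability of the partial derivatives of a quasiconformal mapping, \emph{Acta Math.} 130 (1973), 265--277.

\bibitem{GR10} S. Ghosh and S. I. Resnick, A discussion on mean excess plots, \emph{Stochastic Process. Appl.} 120 (2010), 1492--1517.

\bibitem{GR11} S. Ghosh and S. I. Resnick, When does the mean excess plot look linear?, \emph{Stochastic Models} 27 (2011), 705--722; arXiv:1011.6447.

\bibitem{dHF} L. de Haan and A. Ferreira, \emph{Extreme Value Theory: An Introduction}, Springer, 2006.

\bibitem{KR} M. Kratz and S. I. Resnick, The qq-estimator and heavy tails, \emph{Stochastic Models} 12 (1996), 699--724.

\bibitem{Lang} A. Langousis, A. Mamalakis, M. Puliga and R. Deidda, Threshold detection for the generalized Pareto distribution: review of representative methods and application to the NOAA NCDC daily rainfall database, \emph{Water Resour. Res.} 52 (2016), 2659--2681.

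\bibitem{Lo} G. S. Lo, How many statistics are needed to characterize the univariate extremes, arXiv:1201.5962 (2012).

\bibitem{Mason} D. M. Mason, Laws of large numbers for sums of extreme values, \emph{Ann. Probab.} 10 (1982), 754--764.

\end{thebibliography}

\end{document}
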